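# Short Proofs of the Learnability Theorems for Description Logics with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Hirsh proved that the description logic CORECLASSIC is not pac-learnable unless RP = NP, even from severely restricted examples. They also proved that its sublanguage $k$-CORECLASSIC can be learned from positive examples with polynomially many mistakes. We derive both theorems directly from the semantics. For the first, we make a negative example by erasing the label of a positive one. Any consistent hypothesis then spells out a solution of an exact cover problem, and its equalities need not be examined. For the second, one countermodel and a two-case count suffice. Both statements become slightly stronger.

**Keywords:** Pac-learning, description logics, mistake bounds, finite automata

## 1. Introduction

### 1.1. Motivation and prior work

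CORECLASSIC is a description logic with conjunction, universal restrictions, and equalities between chains of attributes. Cohen and Hirsh (1994) located a boundary of learnability inside it with two main theorems: the full language is hard to learn (their Theorem 3), while concept graphs with polynomially many paths are easy to learn (their Theorem 5).

Most of the effort in their proofs goes into the equalities. The hardness proof encodes 3SAT twice, using three families of automata. Each time, it must also argue that the positive examples keep unwanted equalities out of the hypothesis. The positive result rests on a structural characterization of subsumption, a correctness proof for least common subsumers, and an accounting of how vertices and edges split and disappear.

### 1.2. Contributions of the paper

We give shorter proofs of both theorems. Sections 2 and 3 contain only definitions.

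Section 4 proves the negative result. The main idea is to include two examples that have the same equalities and opposite classifications. A hypothesis that separates them must mention the primitive symbol, and the roles enclosing any such mention spell a solution. We therefore need no normal form for hypotheses, no subsumption algorithm, and no gadgets that exclude equalities. A single gadget, a counter, handles both restrictions on the examples, and two vertices suffice in place of three.

Section 5 proves the positive result. We keep the original learner, but analyze it as one analyzes the elimination algorithm for monomials. The mistake bound improves from $n_e^{k+1}+3n_e^k$ to $n_e^{k+1}+n_e^k$.

The only outside result used is the NP-completeness of exact cover.

## 2. Models of learnability

We use the models of Cohen and Hirsh. Targets, hypotheses and examples all belong to one language. We write $C \Longrightarrow D$, and say that $D$ *subsumes* $C$, if $C$ denotes a subset of $D$ in every interpretation. An example $x$ is *positive* for $C$ if $x \Longrightarrow C$, and *negative* otherwise. The parameters $n_t, n_e \geq 1$ bound the sizes of the target and of the examples.

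### 2.1. Pac-learnability

A *pac-learner* receives independent examples from an arbitrary distribution, classified by the target. With probability greater than $1-\delta$, it must return a hypothesis that misclassifies a random example with probability at most $\epsilon$. Its sample size and running time must be polynomial in $1/\epsilon$, $1/\delta$, $n_t$ and $n_e$.

### 2.2. Mistake-bounded identifiability

Here the learner reads positive examples $x_1,x_2,\ldots$ and outputs a hypothesis after each, spending polynomial time per example. It makes a *mistake* on $x_t$ if its previous hypothesis does not subsume $x_t$. A language is *mb-identifiable with one-sided error* if some such learner makes polynomially many mistakes and outputs only hypotheses that are subsumed by the target.

## 3. The CORECLASSIC description logic

### 3.1. Descriptions

An *interpretation* consists of a domain of individuals, a subset for each *primitive* symbol, and a binary relation for each *role* symbol. Certain roles, called *attributes*, must be interpreted as partial functions.¹ For a string $u$ of attributes, $u(x)$ is the result of applying them to $x$ from left to right. The empty string is $\lambda$. There are four kinds of description:

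- A primitive $p$ denotes its subset.
- (AND $D_1 \ldots D_j$) denotes the intersection of $D_1,\ldots,D_j$.
- (ALL $r$ $D$) denotes the individuals whose $r$-successors all lie in $D$.
- (SAME-AS $u$ $v$), for attribute strings $u$ and $v$, denotes the individuals $x$ for which $u(x)$ and $v(x)$ are defined and equal.

For a string $w$ of roles, (ALL $w$ $D$) abbreviates nested ALLs, with (ALL $\lambda$ $D$) meaning $D$. The size of a description is its number of occurrences of primitives and roles.

### 3.2. Concept graphs

A *concept graph* $G$ is a finite rooted directed graph with a role on each edge and a set of primitives on each vertex. Its size $\|G\|$ is the number of edges plus the total size of these sets. As in Cohen and Hirsh's learning algorithm, graphs are required to have two properties:

- They are *deterministic*: the edges leaving a vertex have distinct roles.
- They are *well-formed*: two distinct non-looping paths with the same endpoints spell strings $\gamma\alpha$ and $\gamma\beta$, where $\alpha$ and $\beta$ consist of attributes.

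The *concept graph of a description* is built recursively. A primitive gives one labeled vertex, ALL puts an edge before the root, SAME-AS gives two paths from the root with a common end, and AND identifies roots. Edges with the same source and role are then merged, along with their destinations, until the graph is deterministic.

A string $w$ is *readable* in $G$ if some path from the root spells it, and $G(w)$ is then the end of that path. Any statement about $G(w)$ includes the assertion that $w$ is readable.

An individual satisfies a vertex $q$ under three conditions. It has the primitives of $q$; for each $r$-edge from $q$ to $q'$, its $r$-successors satisfy $q'$; and any two non-looping attribute paths from $q$ with a common end lead from it to a common individual. The graph denotes the individuals satisfying its root. For an acyclic graph, unfolding this definition says that $G$ denotes the conjunction of its facts, in the following sense.²

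**Definition.** A *fact* is a description of one of the two forms below. The set $F(G)$ of *facts of* $G$ consists of

- the *label facts* (ALL $w$ $p$) for which $p$ labels $G(w)$;
- the *equality facts* (ALL $w$ (SAME-AS $u$ $v$)), with $u \neq v$ attribute strings, for which $G(wu)=G(wv)$.

## 4. A negative result

### 4.1. Descriptions and automata

Let $p$ be the only primitive. An *automaton* $M$ will be a deterministic finite automaton over the attributes, possibly with missing transitions, with all states reachable and with one accepting state $f$. Fix a spanning tree directed away from the start state, and let $s_q$ be the string on the tree path to state $q$. Define

$$E_M = \text{the AND of } (\text{SAME-AS } \; s_q a \;\; s_{q'}) \text{ over all transitions } q \xrightarrow{a} q',$$

$$D_M = (\text{AND } \; E_M \;\; (\text{ALL } \; s_f \; p)).$$

Both can be written down in polynomial time.

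The concept graph of $E_M$ is the transition graph of $M$. Indeed, merging assembles the paths $s_q$ into the spanning tree, and each conjunct supplies the edge for its transition. The result is deterministic, so nothing more is merged. The concept graph of $D_M$ is the same, with $f$ labeled $p$.

**LEMMA 1** *For every string $w$ of roles, $D_M \Longrightarrow (\mathrm{ALL}\ w\ p)$ iff $M$ accepts $w$. Moreover, $E_M \not\Longrightarrow (\mathrm{ALL}\ w\ p)$.*

**Proof:** Let $x$ satisfy $D_M$. If $w$ takes $M$ to state $q$, then $w(x)=s_q(x)$. This follows by induction on $w$, using one conjunct of $E_M$ per letter. So if $M$ accepts $w$, then $w(x)=s_f(x)$ lies in $p$.

For the other claims, add a sink state to $M$ and send every missing transition to it. View the result as an interpretation whose individuals are the states. The start state satisfies $E_M$, and $w$ leads from it to exactly one state. If $p$ is interpreted as $\{f\}$, the start state satisfies $D_M$, but it satisfies (ALL $w$ $p$) only if $M$ accepts $w$. If $p$ is interpreted as empty, it does not satisfy (ALL $w$ $p$). ■

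The next lemma replaces all analysis of the equalities in a hypothesis.

**LEMMA 2** *Suppose a description $H$ subsumes $D_{M_1},\ldots,D_{M_m}$ but not $E_{M_1}$. Then $p$ occurs in $H$. If $w$ lists the roles of the ALLs enclosing any one occurrence, outermost first, then every $M_i$ accepts $w$.*

**Proof:** Take an interpretation in which some $x$ satisfies $E_{M_1}$ but not $H$, and enlarge $p$ to the whole domain. Now $x$ satisfies $D_{M_1}$, and hence $H$. Changing $p$ has changed the set that $H$ denotes, so $p$ occurs in $H$.

Choose an occurrence. In each AND enclosing it, discard the other conjuncts. Since AND and ALL are monotone, this can only weaken $H$, and what remains is (ALL $w$ $p$).³ Thus $D_{M_i} \Longrightarrow H \Longrightarrow (\text{ALL } w\ p)$ for every $i$, and Lemma 1 applies. ■

### 4.2. Hardness of pac-learning

**THEOREM 1** *If RP ≠ NP, then CORECLASSIC is not pac-learnable, whatever size of hypothesis is permitted. This holds with a single primitive, under either of the following restrictions:*

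1. *there are two role symbols, and every example has an acyclic concept graph;*
2. *every example has a concept graph with at most two vertices.*

**Proof:** The *exact cover* problem asks, given an $m\times n$ matrix $A$ of zeros and ones, whether some $z\in\{0,1\}^n$ has $(Az)_i=1$ for every row $i$. It is NP-complete (Karp, 1972). We may assume that no row or column of $A$ is zero.

For each row $i$, an automaton $M_i$ adds up $(Az)_i$ in a counter $c\in\{0,1\}$. Transitions that would take the counter above 1 are omitted, as are unreachable states.

1. For the first restriction, the attributes are $0$ and $1$. The transitions are
$$(j-1,\,c)\xrightarrow{\;b\;}(j,\;c+bA_{ij}) \qquad (1\le j\le n,\ b\in\{0,1\}).$$
The start state is $(0,0)$ and the accepting state is $(n,1)$. This automaton is acyclic, and it accepts exactly the strings $z\in\{0,1\}^n$ with $(Az)_i=1$.

2. For the second restriction, the attributes are $a_1,\ldots,a_n$. The transitions are
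$$c\xrightarrow{\;a_j\;}c+A_{ij}.$$
The start state is $0$ and the accepting state is $1$. A string is accepted iff its vector $z$ of letter counts has $(Az)_i=1$. If this holds for every $i$, then $z\in\{0,1\}^n$, because no column is zero.

In both cases, the $M_i$ accept a common string iff $A$ has an exact cover, and every common string has length at most $n$.

Suppose a pac-learner exists. List $D_{M_1},\ldots,D_{M_m}$ as positive examples and $E_{M_1}$ as a negative example. All obey the chosen restriction. So that fair coins suffice for sampling, repeat entries until the length $t$ of the list is a power of two. Run the learner on uniform samples from the list, with $\epsilon=1/(2t)$, $\delta=1/2$ and $n_t=n+1$, and stop it if it exceeds its time bound.

If it returns a description containing $p$, read off the string $w$ of roles enclosing the first occurrence, and answer "yes" if every $M_i$ accepts $w$. In all other cases answer "no".

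This takes polynomial time, and a "yes" is always correct. Conversely, suppose $A$ has an exact cover, and let $w^*$ be a common string. By Lemma 1, our examples are classified according to the target (ALL $w^*$ $p$), which has size at most $n+1$. So with probability greater than $1/2$, the hypothesis has error less than $1/t$, and is therefore correct on the whole list. By Lemma 2 we then answer "yes". Hence exact cover is in RP, and RP = NP. ■

## 5. A positive result

**Definition.** For a constant $k$, the language $k$-CORECLASSIC consists of the concept graphs $G$ with at most $\|G\|^k$ nonempty paths from the root.

Such a graph has at most $\|G\|^k$ nonempty readable strings. In particular, its reachable part is acyclic, so it denotes the conjunction of $F(G)$.

### 5.1. Learning by intersecting facts

We first show that a graph implies no facts other than its own.

**LEMMA 3** *If $G$ is in $k$-CORECLASSIC, $\varphi$ is a fact, and $G\Longrightarrow\varphi$, then $\varphi\in F(G)$.*

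**Proof:** Write $\varphi$ as (ALL $w$ $B$), where $B$ is a primitive or an equality between distinct strings. If $w$ is not readable in $G$, go to the vertex where reading stops, and attach there a path of new unlabeled vertices spelling the rest of $w$.

The resulting graph is deterministic, so we may view it as an interpretation whose individuals are the vertices. Strings that were readable still lead to the same vertices. The root therefore satisfies every fact of $G$, and hence $\varphi$. So $B$ holds at the end of $w$.

But $B$ is false at an unlabeled vertex with no outgoing edges. Thus nothing was attached, and $B$ holds at $G(w)$ in $G$ itself. This says that $\varphi\in F(G)$. ■

The learner starts with the empty concept $H_0=\emptyset$. It ignores examples equal to $\emptyset$, which every hypothesis subsumes. After reading graphs $x_1,\ldots,x_t$, it holds their *product* $H_t$. The vertices of $H_t$ are the tuples

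$$H_t(w)=(x_1(w),\ldots,x_t(w)),$$

for the strings $w$ readable in every $x_i$. The root is $H_t(\lambda)$, and an $r$-edge joins $H_t(w)$ to $H_t(wr)$ whenever the latter exists. A tuple carries the primitives common to its coordinates.

Two tuples are equal iff all their coordinates are equal, so

$$F(H_t)=F(x_1)\cap\cdots\cap F(x_t). \tag{1}$$

### 5.2. The mistake bound

**THEOREM 2** *For every constant $k$, the language $k$-CORECLASSIC $\cup\,\{\emptyset\}$ is mb-identifiable with one-sided error and at most $n_e^{k+1}+n_e^k$ mistakes, over primitive and role alphabets of any size.*

**Proof:** Let $N=n_e^k$, and let $S$ be the set of nonempty strings readable in $x_1$. Then $|S|\le N$.

*One-sided error.* Each positive example implies every fact of the target $T$. By Lemma 3 and (1), $F(T)\subseteq F(H_t)$, so $H_t\Longrightarrow T$. (If $T=\emptyset$, no graph is a positive example, since each graph is a model of its own facts. The hypothesis then stays $\emptyset$.)

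*Mistakes.* There is one mistake on $x_1$. A mistake on a later $x_t$ means that some fact of $H_{t-1}$ is not a fact of $x_t$. By (1), that fact is lost for good. There are two cases.

- *It is a label fact.* The graph $x_1$ has at most $n_e$ occurrences of primitives, and each vertex is reached by at most $N$ strings. So there are at most $n_eN$ label facts to lose.

- *It is an equality fact* (ALL $w$ (SAME-AS $u$ $v$)). Partition $S$ by the vertex reached in the current hypothesis, placing each unreadable string in a class by itself. Adding a coordinate to the tuples can only refine this partition. By acyclicity, the distinct strings $wu$ and $wv$ both lie in $S$. They shared a class and now do not, so the number of classes has grown. This can happen at most $N-1$ times.

The total is at most $1+n_eN+(N-1)=n_e^{k+1}+n_e^k$.

*Time and form of the hypothesis.* Projection to the first coordinate sends paths of $H_t$ to paths of $x_1$ spelling the same strings. Hence $H_t$ is well-formed and has no more paths from the root than $x_1$ has. In particular, it has at most $N$ edges and $N+1$ vertices, each with at most $n_e$ primitives. For $t\geq 2$, it can therefore be computed in polynomial time as the product of $H_{t-1}$ and $x_t$, renumbering the vertices at each step.

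Finally, $H_t$ may be smaller than $x_1$, and membership in $k$-CORECLASSIC compares paths with size. The learner therefore outputs $H_t$ together with an unreachable copy of $x_1$. This changes neither the meaning nor the paths from the root, and it makes the size at least $\|x_1\|$. The output thus lies in $k$-CORECLASSIC. ■

## 6. Related work

### 6.1. Negative results

The closest work is that of Cohen and Hirsh (1994); we know of no later proof of either theorem. The use of automata as examples and of a single string as the target is theirs, and the first claim of Lemma 1 is their Proposition 1. Forcing consistency by a uniform distribution on a small sample is the method of Pitt and Valiant (1988). Hardness of intersection for restricted automata is also well known; see Rampersad and Shallit (2010) for finite languages, and Blondin, Krebs and McKenzie (2016) for automata with few final states.

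Ten Cate, Funk, Jung and Lutz (2024) give a self-contained hardness proof for conjunctive queries, and Funk, Jung and Voellmer (2025) treat fragments of $\mathcal{ALC}$. These concern other languages, with interpretations as examples. The former proof converts hypotheses to a tree-shaped form in order to evaluate them. In a separate size bound, that paper uses an unlabeled loop as a negative example to force a unary symbol into a query, which is the nearest precedent we know for Lemma 2. A loop would violate our first restriction, whereas erasing a label preserves any restriction on the shape of the examples.

Lemma 2 also repairs a step in Cohen and Hirsh's first construction, where the minimal clause automata are said to exclude equalities from the hypothesis. Suppose the first two variables occur only in one clause, both positively. Then $01$ and $10$ reach the same state in every clause automaton. So (SAME-AS $01$ $10$) is consistent with their examples whether or not the formula is satisfiable.

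### 6.2. Positive results

Apart from the padding, the learner of Section 5 is Cohen and Hirsh's LCSLEARN. Our analysis follows the pattern of Valiant's (1984) elimination algorithm. Turning a graph into a countermodel is the standard way to prove completeness of subsumption algorithms (Borgida & Patel-Schneider, 1994; Küsters & Borgida, 2001), and Lemma 3 is the small case of it that learning needs. Frazier and Pitt (1996) view concept graphs as equivalence relations on strings in their algorithm for learning CLASSIC with queries. Küsters and Borgida pointed out that the product construction depends on attributes being partial.

## 7. Concluding remarks

Neither theorem requires a general theory of subsumption with equalities. In the negative result, two examples with identical equalities force the hypothesis to display a solution. In the positive result, the equalities amount to a partition of a fixed small set of strings, and that partition can only become finer.

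## Notes

1. This is the definition in note 4 of Cohen and Hirsh. Section 4 holds word for word for total attributes too.

   The positive result, however, is false for total attributes, so the choice is forced there. For $z\in\{0,1\}^n$, let $T_z$ be (SAME-AS $az$ $bz$). Let $X_z$ be the AND of (SAME-AS $ay$ $by$) over the $n$ strings $y$ obtained by flipping the last bit of a nonempty prefix of $z$. The graphs of both have size $O(n)$ and one path from the root per edge, so they lie in 1-CORECLASSIC. With total attributes, $X_z\Longrightarrow T_{z'}$ for $z'\ne z$, since $z'$ extends some $y$. But $X_z\not\Longrightarrow T_z$: complete the graph of $X_z$ with two sinks, so that $az$ and $bz$ reach different ones. Now present the $X_z$ in any order. Until $X_z$ appears, $T_z$ is a possible target, so a one-sided hypothesis cannot subsume $X_z$. Withholding the last $X_z$ and taking its $T_z$ as the target gives $2^n-1$ mistakes.

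2. We take the two paths in the definition to be distinct. If they may coincide, admit also equality facts with $u=v\ne\lambda$. Lemma 3 and equation (1) hold with the same proofs. Losing such a fact makes a string of $S$ unreadable, which happens at most $N$ times. The mistake bound is then $n_e^{k+1}+2n_e^k$, still below the original one.

3. If hypotheses are given as concept graphs, the same argument shows that some reachable vertex is labeled $p$. Any path from the root to it spells a string $w$ with $H\Longrightarrow(\text{ALL } w\ p)$.
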